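\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}

\newcommand{\COP}{\mathcal{COP}}
\newcommand{\CP}{\mathcal{CP}}
\newcommand{\R}{\mathbb R}
\newcommand{\cS}{\mathcal S}
\newcommand{\cA}{\mathcal A}
\newcommand{\cB}{\mathcal B}
\newcommand{\cF}{\mathcal F}
\newcommand{\cK}{\mathcal K}
\newcommand{\Id}{\mathrm{Id}}

\begin{document}

\title{On the universality of faces of the cone of copositive matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine which convex cones occur, up to a linear isomorphism, as faces of the cones $\COP^p$ of copositive matrices: they are exactly the linear sections of such cones. Every $d$-dimensional section of $\COP^n$ is shown to be isomorphic to an exposed face of $\COP^N$ with $N=O(n\sqrt d)$, and this order is optimal for $3\le d\le n(n-1)/4$. In particular, all pointed polyhedral and spectrahedral cones occur as exposed faces. We also classify the three-dimensional faces geometrically. They are the cones over those planar convex bodies whose boundary is piecewise rigidly convex.
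\end{abstract}

\section{Introduction}

Copositive Programming (CoP) gives exact convex formulations of many hard problems \cite{Burer,Dur}. When the Slater condition fails, a conic problem is regularized by passing to a face of its cone, so one needs to know what the faces look like. In Semidefinite Programming the answer is short: a face of a semidefinite cone is isomorphic to a semidefinite cone. This paper answers the corresponding question for the cones $\COP^p$ of copositive $p\times p$ matrices.

The extreme rays of $\COP^p$ are known for $p\le6$ (see \cite{Hild5,AHD}). For arbitrary $p$, Dickinson \cite{Dick} described the maximal faces, Dickinson and Hildebrand \cite{DH} found the linear span of the minimal face of a matrix, and Hildebrand \cite{HildC} gave a semidefinite description of the faces with circulant zero supports. More recent work concerns chains of faces \cite{Nish}, maximal faces of the dual cone \cite{KT26}, and copositivity over a second-order cone, where all faces have been classified \cite{NL}.

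Our starting point is the paper of Kostyukova and Tchemisova \cite{KT}. They proved that every face of $\COP^p$ has the form
\begin{equation}\label{KT}
\{D\in\COP^p:\ e_k^\top D\tau(j)=0\ \ \forall k\in M(j),\ \forall j\in J\},
\end{equation}
where $\tau(j)$, $j\in J$, are its finitely many minimal zeros and $M(j)$ contains the support of $\tau(j)$. Thus a face is cut out by linear equations of a very special kind, and one may hope that this restricts its geometry. Pataki \cite{Pataki}, on the other hand, expected a complete description of these faces to be out of reach. We show that, once the order of the matrices is allowed to grow, the special form of (\ref{KT}) is no restriction at all.

Our results are the following.

$\bullet$ Every $d$-dimensional linear section of $\COP^n$ is isomorphic to an \emph{exposed} face of $\COP^N$ with $N\le323\,n\lceil\sqrt d\,\rceil$ (Theorem \ref{T1}). Hence faces, exposed faces, and sections of copositive cones form one and the same class of cones.

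$\bullet$ For $3\le d\le n(n-1)/4$, some sections require $N\ge n\sqrt d/4$, even if non-exposed faces are allowed (Theorem \ref{T2}).

$\bullet$ The cone over a planar convex body is isomorphic to a face of a copositive cone if and only if the boundary of the body is covered by the boundaries of finitely many rigidly convex sets (Theorem \ref{T3}).

\vspace{2mm}

The first result is in the spirit of the theorem of Billera and Sarangarajan \cite{BS} that every $0$-$1$ polytope is a face of a travelling salesman polytope. The third is a copositive counterpart of the theorem of Helton and Vinnikov \cite{HV}, on which it relies. Our construction borrows three known devices: the relation between extreme copositive $\pm1$ matrices and triangle-free graphs \cite{Baston,HH,HP}, the copositive completion of \cite{HJR}, and the trigonometric $3\times3$ blocks of \cite{Hild5}. These are normally used to build a single matrix. Here we have to keep a whole given convex family of matrices copositive while zeros remove every other degree of freedom.

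Section \ref{S2} fixes the notation. In section \ref{S3}, we construct exposed faces from graphs, and in section \ref{S4}, we show how linear equations can be imposed on them. The main theorem is proved in section \ref{S5} and its optimality in section \ref{S6}. Section \ref{S7} deals with the faces of dimension three, and section \ref{S8} concludes the paper.

\section{Notation, definitions, and preliminary results}\label{S2}

Let $P$ be an index set with $p$ elements, $\cS(p)$ the space of real symmetric matrices indexed by $P$, and
$$\COP^p:=\{D\in\cS(p):\ t^\top Dt\ge0\ \ \forall t\in\R^p_+\}.$$
Its dual cone with respect to $A\bullet B:={\rm trace}(AB)$ is the cone $\CP^p$ generated by the matrices $tt^\top$, $t\in\R^p_+$. We write $e_k$ for the standard basis vectors, $\mathbf e$ for the vector of ones, $\Id$ for the identity matrix, and $T:=\{t\in\R^p_+:\mathbf e^\top t=1\}$. The support of $t\in\R^p_+$ is $P_+(t)$. The submatrix of $X$ with rows in $I$ and columns in $I'$ is $X[I,I']$, and $D[I]:=D[I,I]$. The notation $D\succeq0$ means that $D$ is positive semidefinite. When an index set is enlarged, vectors are extended by zeros.

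Two convex cones are \emph{isomorphic} if a linear map takes one bijectively onto the other. A \emph{section} of $\COP^p$ is its intersection with a linear subspace. A convex subcone $\cF\subset\COP^p$ is a \emph{face} if $A,B\in\COP^p$ and $A+B\in\cF$ imply $A,B\in\cF$. A face satisfies $\cF=(\cF-\cF)\cap\COP^p$ and is therefore a section. It is \emph{exposed} if $\cF=\{D\in\COP^p:U\bullet D=0\}$ for some $U\in\CP^p$. Thus the exposed faces are the sets
$$\cF(V):=\{D\in\COP^p:\ \tau^\top D\tau=0\ \ \forall\tau\in V\}$$
with finite $V\subset\R^p_+$.

The \emph{cone over} a compact convex set $X\subset\R^q$ is $\{(x_0,x_0x):x_0\ge0,\ x\in X\}$. Suppose that a set
\begin{equation}\label{X}
X=\{x\in\R^q:\ \cA(x)\in\COP^n\},\qquad \cA(x)=A_0+\sum_{i=1}^qx_iA_i,
\end{equation}
is non-empty and bounded. The block diagonal matrix with the blocks $x_0$ and $x_0A_0+\sum x_iA_i$ is copositive exactly when $(x_0,x)$ is in the cone over $X$. Since this cone contains no line, it is isomorphic to a section of $\COP^{n+1}$.

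A non-zero vector $\tau\in\R^p_+$ with $\tau^\top D\tau=0$ is a \emph{zero} of $D\in\COP^p$. It minimizes the quadratic form over $\R^p_+$, and the optimality conditions give the following well-known fact (see \cite{Dian,DH}).

\begin{lemma}\label{L1}
Let $\tau$ be a zero of $D\in\COP^p$ and $I=P_+(\tau)$. Then $D[I]\succeq0$, $D\tau\ge0$, and $(D\tau)_k=0$ for all $k\in I$.
\end{lemma}

Let $G$ be a graph on $P$. A \emph{non-edge} is a pair of distinct non-adjacent vertices. Denote by $\cS(G)$ the space of matrices $D\in\cS(p)$ in which all diagonal entries and all entries at non-edges have a common value $\lambda(D)$. The next lemma is a form of the completion theorem of \cite{HJR}. We prove it by the argument of Motzkin and Straus \cite{MS}.

\begin{lemma}\label{L2}
A matrix $D\in\cS(G)$ is copositive if and only if $D[I]$ is copositive for every clique $I$ of $G$.
\end{lemma}

{\bf Proof.} Among the minimizers of $t^\top Dt$ over $T$, take one with the smallest support. Suppose that this support contains a non-edge $\{i,j\}$. Since $D_{ii}+D_{jj}-2D_{ij}=0$, the form is affine on the line $t+\R(e_i-e_j)$, and by minimality it is constant there. Moving along the line until a coordinate vanishes, we get a minimizer with a smaller support. Hence the support is a clique, which proves sufficiency. Necessity is evident. $\blacksquare$

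\section{Exposed faces defined by graphs}\label{S3}

We first show that the equations defining $\cS(G)$ can be enforced by zeros of a larger matrix whose new entries are completely determined.

\begin{proposition}\label{P1}
Let $G$ be a graph on $P$, and let $S_1,\dots,S_\kappa$ be independent sets of $G$ such that every non-edge is contained in one of them. Let $V\subset\R^p_+$ be finite. Then there is an exposed face of $\COP^{3p+\kappa}$, consisting of matrices with constant diagonal, which the map $\widehat D\mapsto\widehat D[P]$ takes isomorphically onto $\cS(G)\cap\cF(V)$.
\end{proposition}

{\bf Proof.} Add to $P$ the \emph{new} vertices $i',i''$ $(i\in P)$ and $s_1,\dots,s_\kappa$. On these $3p+\kappa$ vertices, consider the graph with the edges
$$\{i,i'\},\quad\{i,i''\},\quad\{i',j''\}\ \ (i\ne j),\quad\{s_l,i\}\ \ (i\in S_l),\quad\{s_l,i'\}\ \ (i\notin S_l).$$
A triangle would have to be of the form $\{i,i',i''\}$ or $\{i,i',s_l\}$, and each of these triples misses an edge. So the graph is triangle-free. Every new vertex is at distance at most two from every $i\in P$. Indeed, for $j\ne i$ we have the paths $i,i'',j'$ and $i,i',j''$, and $s_l$ is adjacent to $i$ or to $i'$.

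Add edges between new vertices, one at a time, as long as this creates no triangle, and call the resulting graph $\Gamma$. Any two non-adjacent new vertices now have a common neighbour. In particular, $\Gamma$ is connected. Two vertices of $P$ have a common neighbour in $\Gamma$ if and only if they lie in a common set $S_l$, that is, form a non-edge of $G$. Let $\widehat G$ be the union of $G$ and $\Gamma$. Since $\Gamma$ is triangle-free, we have shown:
\begin{itemize}
\item[$(*)$] two distinct vertices form a non-edge of $\widehat G$ if and only if they have a common neighbour in $\Gamma$.
\end{itemize}

For $D\in\cS(G)$, let $\Phi(D)\in\cS(\widehat G)$ be the matrix with $\Phi(D)[P]=D$ and with the entry $-\lambda(D)$ at every edge of $\Gamma$. The map $\Phi$ is linear. By $(*)$, a clique of $\widehat G$ that contains a new vertex is contained in an edge of $\Gamma$. The block of $\Phi(D)$ on such an edge is positive semidefinite if $\lambda(D)\ge0$. By Lemma \ref{L2}, $\Phi(D)$ is copositive if and only if $D$ is.

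Let $V_\Gamma$ consist of the vectors $e_u+e_v$ for all edges $\{u,v\}$ of $\Gamma$ and $e_u+2e_v+e_w$ for all paths $u,v,w$ of $\Gamma$ with $u\ne w$. The form of $\Phi(D)$ vanishes on $V_\Gamma$; for a path this uses $\Phi(D)_{uw}=\lambda(D)$, which follows from $(*)$.

Conversely, let $\widehat D\in\cF(V_\Gamma)$. By Lemma \ref{L1}, $\widehat D_{uu}=\widehat D_{vv}=-\widehat D_{uv}$ for every edge of $\Gamma$. As $\Gamma$ is connected, all diagonal entries equal one number $\lambda$. For a path $u,v,w$, Lemma \ref{L1} gives $\lambda-2\lambda+\widehat D_{uw}=0$. By $(*)$, $\widehat D\in\cS(\widehat G)$, and so $\widehat D=\Phi(\widehat D[P])$.

Thus $\cF(V_\Gamma)=\Phi(\cS(G)\cap\COP^p)$, and $\cF(V_\Gamma\cup V)$ is the required face. $\blacksquare$

\section{Linear equations that can be imposed on a face}\label{S4}

The equations in the next proposition resemble those in (\ref{KT}). The difference is that the vectors $c(j)$ are not zeros of the matrices concerned, and we are free to choose them.

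\begin{proposition}\label{P2}
Let $B_0\in\COP^p$, $p\ge2$, have unit diagonal, and let $c(j)\in\R^p_+$, $j\in J$, be finitely many vectors with supports $I_j$. Suppose that $|I_j|\ge2$ and $B_0[I_j]$ is positive definite for all $j\in J$, and that any two indices of $P$ lie in a common set $I_j$. Let $\cB$ be the set of all $B\in\COP^p$ with unit diagonal such that
\begin{equation}\label{B}
B[I_j]\succeq0,\qquad e_i^\top(B-B_0)c(j)=0\ \ \forall i\in I_j,\qquad\forall j\in J.
\end{equation}
Then there is an exposed face of $\COP^N$, $N=9p+3|J|+2$, consisting of matrices with constant diagonal, which the map $\widehat D\mapsto\widehat D[P]$ takes isomorphically onto the cone $\R_+\cB$.
\end{proposition}

{\bf Proof.} Scale the vectors so that $c(j)^\top B_0c(j)=1$. For $i\in I_j$, the vectors $e_i$ and $c(j)$ are non-proportional unit vectors for the inner product given by $B_0[I_j]$. Hence
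$$e_i^\top B_0c(j)=\cos\theta_{ij}\quad\mbox{with }0<\theta_{ij}<\pi.$$
Choose $\varphi>0$ so small that all the numbers $\psi_{ij}:=\pi-\theta_{ij}-\varphi$ are positive, and set
$$\Theta_{ij}:=\begin{pmatrix}1&-\cos\theta_{ij}&-\cos\varphi\\-\cos\theta_{ij}&1&-\cos\psi_{ij}\\-\cos\varphi&-\cos\psi_{ij}&1\end{pmatrix},\qquad
z_{ij}:=\begin{pmatrix}\sin\psi_{ij}\\ \sin\varphi\\ \sin\theta_{ij}\end{pmatrix}>0.$$
The addition formula for the sine gives $\Theta_{ij}z_{ij}=0$. Since its leading $2\times2$ block is positive definite, $\Theta_{ij}\succeq0$. Moreover, $\Theta_{ij}$ is the only symmetric matrix with unit diagonal that annihilates $z_{ij}$. Indeed, if $E\in\cS(3)$ has zero diagonal and $Ez=0$ with $z>0$, then any two of the three numbers $z_kz_lE_{kl}$, $k<l$, add up to zero, and so $E=0$.

Regard $J$ as disjoint from $P$, and take further indices $W=\{w_i:i\in P\}$. Let $G$ be the graph on $P\cup J\cup W$ whose edges are the pairs contained in one of the sets
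\begin{equation}\label{cliques}
P,\qquad I_j\cup\{j\}\ \ (j\in J),\qquad\{i,j,w_i\}\ \ (j\in J,\ i\in I_j).
\end{equation}
The sets $J$ and $W$ are independent, and $i$ is the only neighbour of $w_i$ in $P$. It follows that every clique is contained in one of the sets (\ref{cliques}). The non-edges are covered by $3p+2$ independent sets, namely $J$, $W$, and, for each $i\in P$,
$$\{i\}\cup\{j:i\notin I_j\},\qquad\{w_i\}\cup\{j:i\notin I_j\},\qquad\{i\}\cup(W\setminus\{w_i\}).$$
Let $V$ consist of the vectors $c(j)+e_j$ and of the vectors $z_{ij}$ placed at the positions $(i,j,w_i)$. Put $\mathcal C:=\cS(G)\cap\cF(V)$. Since $3(2p+|J|)+3p+2=N$, Proposition \ref{P1} reduces our task to showing that $D\mapsto D[P]$ is a bijection of $\mathcal C$ onto $\R_+\cB$.

For $B\in\cB$, define $D(B)\in\cS(G)$ by $D(B)[P]=B$ and $D(B)[\{i,j,w_i\}]=\Theta_{ij}$. By (\ref{B}), we have $e_i^\top Bc(j)=\cos\theta_{ij}$ for $i\in I_j$, and $c(j)^\top Bc(j)=1$. Therefore, for any $y\in\R^p$ vanishing outside $I_j$ and any $s\in\R$,
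$$(y+se_j)^\top D(B)(y+se_j)=(y-sc(j))^\top B(y-sc(j))\ge0.$$
So the blocks of $D(B)$ on all the sets (\ref{cliques}) are copositive, and its form vanishes on $V$. By Lemma \ref{L2}, $D(B)\in\mathcal C$.

Conversely, let $D\in\mathcal C$. Every edge of $G$ lies in the support of a vector from $V$, and the block of $D$ on this support is positive semidefinite. Hence $\lambda(D)=0$ implies $D=0$. Otherwise we may assume that $\lambda(D)=1$. Lemma \ref{L1}, applied to $z_{ij}$, gives $D[\{i,j,w_i\}]=\Theta_{ij}$. Applied to $c(j)+e_j$, it shows that $B:=D[P]$ satisfies $B[I_j]\succeq0$ and $e_i^\top Bc(j)=-D_{ij}=\cos\theta_{ij}$ for $i\in I_j$. Thus $B\in\cB$ and $D=D(B)$. $\blacksquare$

\vspace{2mm}

In Proposition \ref{P2}, a vector $c(j)$ adds only three to the order $N$, although it imposes $|I_j|$ scalar equations. To take advantage of this, we group the equations of a subspace. Let $X$ be a matrix with row set $R$ and column set $C$. By a \emph{line equation} we mean a system of one of the two forms
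$$(Xc)_i=0\ \ \forall i\in R',\qquad\mbox{or}\qquad(X^\top c)_j=0\ \ \forall j\in C',$$
where $c$ is a fixed real vector and $R'\subset R$, $C'\subset C$.

\begin{lemma}\label{L3}
Let $L_0\subset\R^{n\times n}$ be a subspace of dimension at most $k^2$, $k\ge1$, and let $h:=nk$. There exist sets $R$, $C$ with $|R|+|C|\le7h$, subsets $R_*\subset R$, $C_*\subset C$ of $n$ elements each, and at most $8h$ line equations whose solution space is mapped isomorphically onto $L_0$ by $X\mapsto X[R_*,C_*]$.
\end{lemma}

{\bf Proof.} Write a basis of $L_0$ as $A_{ab}$, $(a,b)\in\Delta\subset\{1,\dots,k\}^2$, and put $A_{ab}:=0$ for $(a,b)\notin\Delta$. Divide $h\times h$ matrices into blocks of size $n\times n$. Let $H$ be the $h\times h$ matrix whose block $(b,a)$ is $A_{ab}$, and let $U_1:=\Id_k\otimes\mathbf e\in\R^{h\times k}$ and $U_2:=\mathbf e\otimes\Id_n\in\R^{h\times n}$. Consider the matrices
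$$X=\begin{pmatrix}X_0&0&0\\X_1&X_2&0\\0&X_3&X_4\\0&0&X_5\end{pmatrix}$$
with groups of $k,h,h,n$ rows and $k,h,n$ columns, subject to the following conditions:
\begin{enumerate}
\item[0)] $X_0=(\xi_{ab})$ vanishes outside $\Delta$;
\item[1)] $X_1=U_1X_0$;
\item[2)] $X_2$ equals $X_1U_1^\top$ on the diagonal of each block and vanishes elsewhere;
\item[3)] $X_3$ equals $HX_2$ in the diagonal blocks and vanishes elsewhere;
\item[4)] $X_4=X_3U_2$;
\item[5)] $X_5=U_2^\top X_4$.
\end{enumerate}
All prescribed zeros are expressed by one line equation for each column of $X$. What remains of 1), 3), and 5) takes one line equation for each row of $X_1$, $X_3$, and $X_5$. What remains of 2) and 4) takes one for each column of $X_2$ and $X_4$. The total is $4h+3n+k\le8h$, and $|R|+|C|=3h+2n+2k\le7h$.

The solutions are parametrized by the free entries $\xi_{ab}$, $(a,b)\in\Delta$. We have $X_2=X_0\otimes\Id_n$, the block $(b,b)$ of $X_3$ is $\sum_a\xi_{ab}A_{ab}$, and $X_5=\sum_{a,b}\xi_{ab}A_{ab}$. Hence $X\mapsto X_5$ is an isomorphism onto $L_0$. $\blacksquare$

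\section{Representation of a section of $\COP^n$ as an exposed face}\label{S5}

A section $\cK$ of $\COP^n$ is closed and pointed, so there is a linear function that is positive on $\cK\setminus\{0\}$.

\begin{theorem}\label{T1}
Let $\cK$ be a section of $\COP^n$ of dimension $d\ge1$, and let $\ell$ be a linear function positive on $\cK\setminus\{0\}$. Then for some $N\le323\,n\lceil\sqrt d\,\rceil$ there is an isomorphism $\Psi$ of $\cK$ onto an exposed face of $\COP^N$. All diagonal entries of $\Psi(A)$ equal $\ell(A)$.
\end{theorem}

{\bf Proof.} The set $\cK_1:=\{A\in\cK:\ell(A)=1\}$ is compact. Fix $A_0\in\cK_1$ and put $L_0:=\{A\in{\rm span}\,\cK:\ell(A)=0\}$, so that $\cK_1=(A_0+L_0)\cap\COP^n$. Apply Lemma \ref{L3} to $L_0$ with $k=\lceil\sqrt d\,\rceil$. For $A'\in L_0$, denote by $X(A')$ the solution with $X(A')[R_*,C_*]=A'$.

\vspace{2mm}

\textbf{Step 1. Passing to non-negative vectors.} Replace each $i\in R\cup C$ by two indices $i^+,i^-$. For $Q\subset R\cup C$, write $Q^+:=\{i^+:i\in Q\}$ and $Q^\pm:=\{i^+,i^-:i\in Q\}$. Take a further set $Z$ of $n$ indices, and let
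$$P:=R^\pm\cup C^\pm\cup Z,\qquad p=|P|\le15h.$$
For a matrix $X$ on $R\times C$, let $E(X)\in\cS(p)$ have the entry $\sigma\sigma'X_{ij}$ at the positions $(i^\sigma,j^{\sigma'})$ and $(j^{\sigma'},i^\sigma)$, where $i\in R$, $j\in C$, and $\sigma,\sigma'$ are signs. Its other entries are zero.

For $I\subset P$ and $c\in\R^p$ vanishing outside $I$, denote by ${\rm Eq}(I,c)$ the system $(Ec)_i=0$, $i\in I$, in the unknown $E\in\cS(p)$. Consider the following systems:
\begin{enumerate}
\item[\bf a)] ${\rm Eq}(I,e_i)$ for $I=R^\pm\cup Z$ and for $I=C^\pm\cup Z$, and all $i\in I$;
\item[\bf b)] ${\rm Eq}(R^\pm\cup C^\pm,\,e_{i^+}+e_{i^-})$ for all $i\in R\cup C$;
\item[\bf c)] for each line equation of Lemma \ref{L3}, according to its form, either ${\rm Eq}((R')^\pm\cup C^\pm,c)$ with $c$ placed on $C^+$, or ${\rm Eq}(R^\pm\cup(C')^\pm,c)$ with $c$ placed on $R^+$.
\end{enumerate}
There are at most $16h+7h+8h=31h$ of them. Conditions {\bf a)} and {\bf b)} say that $E=E(X)$ for some $X$, and then {\bf c)} says that $X$ satisfies the line equations. So the common solutions are the matrices
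\begin{equation}\label{sol}
E(X(A')),\qquad A'\in L_0.
\end{equation}
Let $\mathbf e_I:=\sum_{i\in I}e_i$. The matrices (\ref{sol}) satisfy ${\rm Eq}(I,\mathbf e_I)$ for every set $I$ in the list: in {\bf a)} the block on $I$ is zero, and in {\bf b)} and {\bf c)} the set $I$ is a union of pairs $\{i^+,i^-\}$. Hence the solution space does not change if we replace each ${\rm Eq}(I,c)$ by the two systems ${\rm Eq}(I,\mathbf e_I)$ and ${\rm Eq}(I,c+\mu\mathbf e_I)$. Taking $\mu$ large, we obtain systems ${\rm Eq}(I_j,c(j))$, $j\in J$, with
$$c(j)\in\R^p_+,\qquad P_+(c(j))=I_j,\qquad|I_j|\ge2,\qquad|J|\le62h.$$
By {\bf a)} and {\bf b)}, any two indices of $P$ lie in a common set $I_j$. Note also that each $I_j$ is disjoint from at least one of the three $n$-element sets
$$Y:=R_*^+,\qquad Y':=C_*^+,\qquad Z.$$

\textbf{Step 2. The matrices $B(A)$.} Denote the variables indexed by $Y,Y',Z$ by $y,y',z\in\R^n$, and set $\eta:=1/(4p)$. Let $B_*\in\cS(p)$ be the matrix with unit diagonal whose block on $Y\cup Y'\cup Z$ has the quadratic form
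$$\sum_{i=1}^n\bigl(y_i^2+(y_i')^2+z_i^2-y_iy_i'-y_iz_i-y_i'z_i\bigr),$$
and whose off-diagonal entries outside this block equal $\eta$. Let $\bar X$ be the matrix on $R\times C$ that equals $A_0$ on $R_*\times C_*$ and is zero elsewhere. For $A\in A_0+L_0$, define
$$B(A):=B_*+\varepsilon E\bigl(\bar X+X(A-A_0)\bigr).$$
Here $\varepsilon>0$ is fixed so small that, for all $A\in\cK_1$, the entries of the second term are at most $\eta$ in absolute value. This term equals $\varepsilon A$ on $Y\times Y'$, so the affine map $A\mapsto B(A)$ is injective.

Let $A\in\cK_1$ and $j\in J$. Since $I_j$ misses one of the sets $Y,Y',Z$, the matrix $B(A)[I_j]$ is the sum of a block diagonal matrix with blocks $(1)$ and $\left(\begin{smallmatrix}1&-1/2\\-1/2&1\end{smallmatrix}\right)$ and a matrix with zero diagonal and entries at most $2\eta$ in absolute value. The eigenvalues of the former are at least $1/2$, and the spectral norm of the latter is at most $2\eta(p-1)<1/2$. Therefore
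\begin{equation}\label{PD}
B(A)[I_j]\ \mbox{ is positive definite}\quad\forall A\in\cK_1,\ \forall j\in J.
\end{equation}

\textbf{Step 3. Copositivity.} We claim that for $A\in A_0+L_0$,
\begin{equation}\label{iff}
B(A)\in\COP^p\iff A\in\cK_1.
\end{equation}
With $u:=(y+y')/2$ and $v:=(y-y')/2$, the form of $B(A)$ on $Y\cup Y'\cup Z$ is
\begin{equation}\label{key}
\|u-z\|^2+3\|v\|^2-2\varepsilon v^\top Av+2\varepsilon u^\top Au.
\end{equation}
If $B(A)$ is copositive, then the choice $y=y'=z\ge0$ shows that $A$ is copositive. Conversely, let $A\in\cK_1$. The spectral norm of $\varepsilon A$ is at most $n\eta<1$, so (\ref{key}) is non-negative for $y,y',z\ge0$. All entries of $B(A)$ outside this block are non-negative by the choice of $\varepsilon$. This proves (\ref{iff}).

\vspace{2mm}

\textbf{Step 4. Conclusion.} By Step 1, (\ref{PD}), and (\ref{iff}), Proposition \ref{P2} applies to $B_0:=B(A_0)$ and the vectors $c(j)$. By (\ref{sol}), the solutions of the linear equations in (\ref{B}) are exactly the matrices $B(A)$, $A\in A_0+L_0$. They have unit diagonal, and (\ref{PD}), (\ref{iff}) give $\cB=\{B(A):A\in\cK_1\}$.

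The affine map $B(\cdot)$ extends to a linear map on ${\rm span}\,\cK$, and the image of $A$ has all diagonal entries equal to $\ell(A)$. This extension is thus an isomorphism of $\cK$ onto $\R_+\cB$. Proposition \ref{P2} now gives the required face, with
$$N=9p+3|J|+2\le135h+186h+2\le323h.\qquad\blacksquare$$

\begin{corollary}\label{C1}
For a convex cone $\cK$, the following are equivalent:
\begin{enumerate}
\item[(i)] $\cK$ is isomorphic to an exposed face of a copositive cone;
\item[(ii)] $\cK$ is isomorphic to a face of a copositive cone;
\item[(iii)] $\cK$ is isomorphic to a section of a copositive cone.
\end{enumerate}
\end{corollary}

The exposed faces of $\COP^N$ are, up to sign, the normal cones of $\CP^N$, so Corollary \ref{C1} describes these normal cones as well.

\begin{corollary}\label{C2}
Every $d$-dimensional linear section of the cone of positive semidefinite $n\times n$ matrices is isomorphic to an exposed face of $\COP^N$ with $N=O(n\sqrt d)$. Every pointed $d$-dimensional polyhedral cone with $m$ facets is isomorphic to an exposed face of $\COP^N$ with $N=O(\sqrt{md})$.
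\end{corollary}

{\bf Proof.} We have $A\succeq0$ if and only if $\left(\begin{smallmatrix}A&-A\\-A&A\end{smallmatrix}\right)\in\COP^{2n}$. A pointed polyhedral cone with $m$ facets is isomorphic to a linear section of $\R^m_+$. A matrix with zero diagonal is copositive if and only if it is non-negative, so $\R^m_+$ is isomorphic to a section of $\COP^n$ whenever $n(n-1)/2\ge m$. It remains to apply Theorem \ref{T1}. $\blacksquare$

\begin{corollary}\label{C3}
Let the feasible set (\ref{X}) of a linear copositive problem be non-empty and bounded. Then there are $N\le323(n+1)\lceil\sqrt{q+1}\,\rceil$ and $U\in\CP^N$ such that $X$ is affinely isomorphic to the set of optimal solutions of the problem
$$\min\ U\bullet D\quad\mbox{s.t.}\quad{\rm trace}\,D=1,\ \ D\in\COP^N.$$
\end{corollary}

{\bf Proof.} Apply Theorem \ref{T1} to the cone over $X$ with $\ell=x_0$, and let $U$ expose the resulting face. The optimal value is zero, and the optimal solutions are the matrices $\Psi(1,x)/N$, $x\in X$. $\blacksquare$

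\begin{remark}\rm
There is no analogue of Theorem \ref{T1} for the dual cones. Let $uu^\top$ and $vv^\top$ generate distinct extreme rays of a polyhedral face $\cF$ of $\CP^p$. The matrices of $\CP^p$ with range in ${\rm span}\{u,v\}$ form a face isomorphic to $\CP^2$, which is three-dimensional and not polyhedral. Its intersection with $\cF$ is therefore a two-dimensional face containing both rays. In particular, the cone over a square is not isomorphic to a face of any $\CP^p$, although it is isomorphic to a linear section of $\CP^4$ consisting of diagonal matrices.
\end{remark}

\section{On the least order of the representation}\label{S6}

A face of $\COP^N$ is determined by one point of its relative interior, so the faces depend on at most $N(N+1)/2$ parameters. Comparing this with the number of parameters of a polyhedral cone gives a lower bound.

\begin{proposition}\label{P3}
Let $m\ge d\ge3$. If every pointed $d$-dimensional polyhedral cone with $m$ facets is isomorphic to a face of $\COP^N$, then
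$$N(N+1)/2\ge(d-1)(m-d-1).$$
\end{proposition}

{\bf Proof.} Consider an $m\times d$ matrix with rows $(1,u_i^\top)$, where the $u_i$ are distinct unit vectors that affinely span $\R^{d-1}$. For all $W$ in a small open ball $\mathcal W$ around this matrix, the rows of $W$ generate $m$ distinct extreme rays of a pointed $d$-dimensional cone. Hence the cone $\cK_W:=\{x\in\R^d:Wx\ge0\}$ is pointed and $d$-dimensional, and it has $m$ facets.

Every face of $\COP^N$ has the form
$${\rm face}(D):=\{D'\in\COP^N:\ D-\varepsilon D'\in\COP^N\mbox{ for some }\varepsilon>0\}$$
with $D\in\COP^N$. Let $\Sigma$ be the set of pairs $(W,D)\in\mathcal W\times\COP^N$ such that some injective linear map $\R^d\to\cS(N)$ takes $\cK_W$ onto ${\rm face}(D)$. By the Tarski--Seidenberg theorem, $\Sigma$ is semialgebraic (see \cite{BCR} for this and for the properties of dimension used below). By assumption, $\Sigma$ projects onto $\mathcal W$, so $\dim\Sigma\ge md$.

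If $(W,D)$ and $(W',D)$ belong to $\Sigma$, then $\cK_W$ and $\cK_{W'}$ are isomorphic. Comparing their facets, we get $W'=\Pi\Lambda WM$, where $\Pi$ is a permutation matrix, $\Lambda$ is a positive diagonal matrix, and $M$ is an invertible $d\times d$ matrix. The product does not change when $(\Lambda,M)$ is replaced by $(s\Lambda,M/s)$, $s>0$. So the fibre of $\Sigma$ over $D$ has dimension at most $m+d^2-1$, and
$$md\le\dim\Sigma\le N(N+1)/2+m+d^2-1.$$
This is the required inequality. $\blacksquare$

\vspace{2mm}

Bordering by zero rows and columns turns a face of $\COP^N$ into a face of any larger copositive cone. Let $N(n,d)$ be the least $N$ such that every $d$-dimensional section of $\COP^n$ is isomorphic to a face of $\COP^N$.

\begin{theorem}\label{T2}
For $3\le d\le n(n-1)/4$,
$$\tfrac14\,n\sqrt d\ \le\ N(n,d)\ \le\ 323\,n\lceil\sqrt d\,\rceil.$$
The least $N$ such that all sections of $\COP^n$ are isomorphic to faces of $\COP^N$ is $\Theta(n^2)$.
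\end{theorem}

{\bf Proof.} The upper bound holds for all $d$ by Theorem \ref{T1}. Let $m:=n(n-1)/2$. Then $m\ge2d\ge6$ and $n\ge4$. As in the proof of Corollary \ref{C2}, the cones of Proposition \ref{P3} are isomorphic to sections of $\COP^n$. Hence $N=N(n,d)$ satisfies
$$N^2\ge(d-1)(m-d-1)\ge\frac{2d}3\cdot\frac m3=\frac{dn(n-1)}9\ge\frac{dn^2}{12}.$$
The last statement follows by taking $d=\lfloor n(n-1)/4\rfloor$. $\blacksquare$

\section{Classification of the faces of dimension three}\label{S7}

Pointed closed convex cones of dimension one or two are isomorphic to $\R_+$ or $\R^2_+$. In dimension three, they are isomorphic to cones over \emph{planar convex bodies}, that is, compact convex subsets of $\R^2$ with non-empty interior. We now determine which bodies correspond to faces.

Let $f$ be a real polynomial on $\R^2$ with $f(\bar x)\ne0$ whose restriction to every line through $\bar x$ has only real roots. The closure of the connected component of $\bar x$ in $\{x:f(x)\ne0\}$ is called a \emph{rigidly convex} set. Helton and Vinnikov \cite{HV} proved that these are exactly the sets $\{x\in\R^2:\cA(x)\succeq0\}$, with $\cA$ affine, that have non-empty interior. If the origin is an interior point of such a set, then $\cA$ can be chosen with $\cA(0)=\Id$.

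\begin{theorem}\label{T3}
For a planar convex body $X$, the following are equivalent:
\begin{enumerate}
\item[(i)] the cone over $X$ is isomorphic to a face of a copositive cone;
\item[(ii)] $X=\{x\in\R^2:\cA(x)\in\COP^n\}$ for some $n$ and some affine map $\cA$;
\item[(iii)] the boundary $\partial X$ is contained in the union of the boundaries of finitely many rigidly convex sets.
\end{enumerate}
\end{theorem}

{\bf Proof.} The equivalence of (i) and (ii) follows from Corollary \ref{C1} and the discussion of (\ref{X}).

\vspace{2mm}

\textbf{(ii) $\Rightarrow$ (iii).} We use a variant of the description of feasible sets given in \cite[Theorems 1 and 5]{KT}. Let $T_0$ be the set of those $t\in T$ that are zeros of all the matrices $\cA(x)$, $x\in X$. Choose a finite set $V\subset T_0$ containing one vector for each support that occurs in $T_0$. Let $\Omega$ be the set of those $t\in T$ whose support contains no set $P_+(\tau)$, $\tau\in V$. It is a union of faces of the simplex $T$, hence compact, and $\Omega\cap T_0=\emptyset$. We have
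\begin{equation}\label{reg}
X=\{x:\ \cA(x)\tau\ge0\ \ \forall\tau\in V;\quad t^\top\cA(x)t\ge0\ \ \forall t\in\Omega\}.
\end{equation}
Indeed, the inclusion $\subset$ follows from Lemma \ref{L1}. If $t\ge0$ and $P_+(\tau)\subset P_+(t)$, then $t=t'+s\tau$ with $s>0$ and a vector $t'\ge0$ of smaller support, and $\cA(x)\tau\ge0$ implies $t^\top\cA(x)t\ge(t')^\top\cA(x)t'$. The opposite inclusion follows by induction on the size of the support.

Let $x\in\partial X$. By (\ref{reg}) and the compactness of $\Omega$, there are two possibilities. The first is that a component of some $\cA(\cdot)\tau$, $\tau\in V$, vanishes at $x$ without vanishing identically. Then $x$ lies on one of finitely many lines. The second is that $t^\top\cA(x)t=0$ for some $t\in\Omega$. Put $I:=P_+(t)$. By Lemma \ref{L1}, $x$ belongs to $S_I:=\{x':\cA(x')[I]\succeq0\}$. The affine function $t^\top\cA(\cdot)t$ is non-negative on $S_I$, vanishes at $x$, and is not identically zero because $t\notin T_0$. Hence $x\in\partial S_I$. Each of the finitely many sets $S_I$ is either rigidly convex or contained in a line. A line is the boundary of a half-plane, which is rigidly convex. This proves (iii).

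\vspace{2mm}

\textbf{(iii) $\Rightarrow$ (ii).} The rigidly convex sets in (iii) need not contain $X$, so we cannot simply intersect them. Call a set \emph{admissible} if it contains $X$ and is defined by the copositivity of an affine matrix function. We will prove:
\begin{itemize}
\item[$(**)$] for every $x^*\in\partial X$ and each of the two directions along $\partial X$, a sufficiently short arc $\gamma\subset\partial X$ leaving $x^*$ in this direction lies on the boundary of an admissible set.
\end{itemize}
Given $(**)$, compactness yields finitely many admissible sets whose boundaries cover $\partial X$. Their intersection is admissible, as one sees by forming a block diagonal matrix. It is a convex set containing $X$, and no point of $\partial X$ is interior to it. Hence it equals $X$, and (ii) follows.

\textbf{Step 1. Coordinates.} The union of the boundaries in (iii) is a semialgebraic curve. Near $x^*$ it consists of finitely many half-branches that meet only at $x^*$, and each of them lies in one of these boundaries \cite{BCR}. So a short arc $\gamma$ lies on the boundary of a single rigidly convex set $S$. If an initial part of $\gamma$ is a segment, a supporting half-plane proves $(**)$. Suppose that this is not the case.

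Place the origin at an interior point of ${\rm conv}\,\gamma$. It is interior to both $X$ and $S$, and we can write
$$S=\{x:\cA(x)\succeq0\},\qquad\cA(x)=\Id-\Lambda(x),$$
with $\Lambda$ linear. Let $w$ be the one-sided tangent vector of $\gamma$ at $x^*$, and write points as $x=\alpha x^*+\beta w$. Then $\alpha\le1$ on $X$, and $x^*$ is the only point of $X$ with $\alpha=1$, $\beta\ge0$. The sets $X$ and $S$ coincide in the sector $\R_+\gamma$, which contains all points near $x^*$ with $\beta\ge0$. By compactness, there is $\eta\in(0,1)$ such that
\begin{equation}\label{near}
x\in X,\ \ \alpha>1-\eta,\ \ \beta\ge0\quad\Longrightarrow\quad x\in S.
\end{equation}
With $H:=\cA(x^*)\succeq0$ and $W:=\Lambda(w)$, we have
\begin{equation}\label{pencil}
\cA(x)=(1-\alpha)\Id+\alpha H-\beta W.
\end{equation}

\textbf{Step 2. Kernel vectors along the arc.} Let $\mu(s)$ be the largest eigenvalue of $\Lambda(x^*)+sW$. For small $s\ge0$, the points $x(s):=(x^*+sw)/\mu(s)$ run over an initial part of $\gamma$. By Rellich's theorem \cite[Ch.~II, \S6]{Kato}, the eigenvalues and orthonormal eigenvectors of a symmetric matrix depending linearly on $s$ can be chosen analytic in $s$. Hence, on some interval $[0,s_0]$, the function $\mu$ is analytic and has an analytic unit eigenvector $v(s)$. By Step 1, $\mu(0)=1$, $\mu'(0)=0$, and $\mu(s)>1$ for $s>0$. Also $\cA(x(s))v(s)=0$.

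Put $v_0:=v(0)$ and $v_1:=v'(0)$. The eigenvalue equation and its derivative at $s=0$ give $Hv_0=0$ and $Wv_0=Hv_1$. Consequently,
\begin{equation}\label{curv}
v_0^\top Wv_0=0,\qquad v_0^\top Wv_1=v_1^\top Hv_1>0.
\end{equation}
To see that the inequality is strict, suppose that $v_1^\top Hv_1=0$. Then $Wv_0=Hv_1=0$, so $v_0$ is an eigenvector of $\Lambda(x^*)+sW$ with the eigenvalue $1\ne\mu(s)$. It is then orthogonal to $v(s)$ for all small $s>0$, which contradicts $v(s)\to v_0$.

\textbf{Step 3. The admissible set.} By (\ref{curv}), there is a closed cube $Q$ centred at $v_1$ such that $v_0^\top Wu>0$ for all $u\in Q$. For $\delta>0$, consider the polytope
$$Q_\delta:=\{v_0+su:\ 0\le s\le\delta,\ u\in Q\}.$$
It contains $v(s)$ for all sufficiently small $s\ge0$. Since
$$(v_0+su)^\top W(v_0+su)=2s\,v_0^\top Wu+s^2u^\top Wu,$$
the form of $W$ is non-negative on $Q_\delta$ when $\delta$ is small. We claim that, for small $\delta$, the set
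$$X':=\{x:\ y^\top\cA(x)y\ge0\ \ \forall y\in Q_\delta\}$$
contains $X$. The points $x\in X$ fall into three groups.
\begin{enumerate}
\item[\bf a)] If $\alpha>1-\eta$ and $\beta\ge0$, then $\cA(x)\succeq0$ by (\ref{near}).
\item[\bf b)] If $\alpha>1-\eta$ and $\beta<0$, then the forms of all three terms in (\ref{pencil}) are non-negative on $Q_\delta$.
\item[\bf c)] If $\alpha\le1-\eta$, then $v_0^\top\cA(x)v_0=1-\alpha\ge\eta$. As $X$ is bounded, all these points belong to $X'$ when $\delta$ is small.
\end{enumerate}
Let $U$ be the matrix whose columns are the vertices of $Q_\delta$. Then $x\in X'$ if and only if $U^\top\cA(x)U$ is copositive, so $X'$ is admissible. For small $s\ge0$, the affine function $v(s)^\top\cA(\cdot)v(s)$ is non-negative on $X'$, equals $1$ at the origin, and vanishes at $x(s)$. Hence $x(s)\in\partial X'$, and $(**)$ is proved. $\blacksquare$

\begin{remark}\rm
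The convex hull of finitely many ellipses satisfies (iii), so the cone over it is isomorphic to an exposed face of a copositive cone. The body $\{x:x_1^4+x_2^4\le1\}$ does not satisfy (iii). Otherwise the irreducible polynomial $1-x_1^4-x_2^4$ would divide a polynomial defining a rigidly convex set, and so it would have only real roots on all lines through some point. But on a general line through any point, it has degree four and at most two real roots, which are simple. Thus the cone over this body is not isomorphic to a face of any $\COP^p$.
\end{remark}

\section{Conclusions}\label{S8}

The representation (\ref{KT}) of \cite{KT} says how a face of a copositive cone is cut out. The results above say which cones arise in this way: all sections of copositive cones, with an increase of the order that is at most quadratic and is necessarily so in the worst case. This gives a precise content to the expectation expressed in \cite{Pataki}, since a list of the faces of all the cones $\COP^p$ would have to include all polytopes and all compact spectrahedra. For regularization, it means that the face obtained by facial reduction can have the geometry of an arbitrary bounded feasible set of a linear copositive problem, even if this face is exposed.

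We have not tried to optimize the constant $323$. The following questions remain open:
\begin{itemize}
\item to find a geometric criterion, like condition (iii) of Theorem \ref{T3}, for faces of dimension four and higher;
\item to determine the least order $N$ needed for a given cone, for instance the cone over a regular polygon.
\end{itemize}

\end{document}
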